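# EXACT ENTRYWISE MINIMAX CONSTANTS FOR LARGE COVARIANCE/CORRELATION MATRICES FROM GAUSSIAN LONG MEMORY DATA

Claude

*Autonomous unpublished manuscript*

We study the estimation of a $p\times p$ covariance or correlation matrix from $n$ jointly Gaussian, possibly nonstationary observations whose autocorrelations at lag $t$ are bounded by $Ct^{-\alpha}$. For $0<\alpha<1/2$ and $\log p\asymp\log n$, we show that the minimax entrywise error for the correlation matrix is asymptotic to $2C\mathcal E_\alpha z_m^{-2}n^{-\alpha}\log p$. Here $\mathcal E_\alpha$ is the minimal Riesz energy of the unit interval, and $z_m$ is the largest zero of the Hermite polynomial of degree $m=\lfloor 1/(2\alpha)\rfloor+1$. The constant therefore jumps at $\alpha=1/4,1/6,1/8,\ldots$. The result extends to covariance matrices with bounded variances and, with another choice of $m$, to a range of faster growing dimensions. The optimal estimator uses moments up to order $2m-2$, and the sample covariance matrix loses a factor of at least $z_m^2$, which is unbounded as $\alpha\to0$. In the same regimes we find the exact signal strength needed for sign-consistency when only the autocorrelations are constrained. For every $0<\alpha<1$, covariance matrices with bounded variances admit uniformly consistent entrywise estimation if and only if $\log p=o(n^\alpha\log n)$.

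*Keywords and phrases:* Large covariance matrix, long memory, minimax lower bound, sharp constant, Hermite polynomial, Riesz energy, sign-consistency.

## 1. Introduction

Let $X_1,\ldots,X_n$ be jointly Gaussian $p$-dimensional vectors observed over time, with a common unknown mean, a common covariance matrix $\Sigma=(\sigma_{kl})$ and correlation matrix $R=(\rho_{kl})$. For large $p$, the usual estimators of $\Sigma$ start from the sample covariance matrix

$$
\hat\Sigma=\frac1n\sum_{t=1}^n(X_t-\bar X)(X_t-\bar X)^T
$$

and apply banding [Bickel and Levina (2008a)] or thresholding [Bickel and Levina (2008b); Rothman, Levina and Zhu (2009)]. Their analysis rests on a bound for the largest entrywise error of $\hat\Sigma$. For independent observations this error is of order $\sqrt{(\log p)/n}$, and thresholding is rate optimal over sparse matrices [Cai and Zhou (2012)]. Weakly dependent observations were treated by Chen, Xu and Wu (2013) and Bhattacharjee and Bose (2014).

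Motivated by resting-state fMRI, Shu and Nan (2014) allowed the dependence at lag $t$ to decay as slowly as $Ct^{-\alpha}$, for any $\alpha>0$ and without stationarity. For $\alpha<1$ their entrywise rate is $n^{-\alpha/3}(\log p)^{2/3}$. Shu and Nan (2019) improved it to $n^{-\alpha}\log p$ for $\alpha<1/2$. They proved minimax optimality only in cases where the memory leaves the i.i.d. rate unchanged.

In this article we ask how much further the entrywise error can be reduced when the memory dominates. For $\alpha<1/2$ and $\log p\asymp\log n$, we show that the minimax error for $R$ is asymptotic to

$$
\frac{2C\,\Gamma(1+\alpha)\,\Gamma(\frac{1-\alpha}2)}{z_m^2\,\Gamma(\frac{1+\alpha}2)}\cdot\frac{\log p}{n^\alpha},
\qquad m=\Big\lfloor\frac1{2\alpha}\Big\rfloor+1,
$$

where $z_m$ is the largest zero of the $m$th Hermite polynomial. Thus the order $n^{-\alpha}\log p$ cannot be improved. The constant of $\hat\Sigma$ can be, by a factor of at least $z_m^2$, and the improvement comes from higher moments even though the data are Gaussian.

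The following picture guides the proofs. Among $p$ long memory series, a few behave as if their observations had been shifted by amounts of order $(n^{-\alpha}\log p)^{1/2}$. The Riesz energy determines the amplitude that such shifts can sustain throughout the observation period. The shifts pass for extra variance only if their empirical distribution looks Gaussian in every moment that the data can resolve. Longer memory gives larger shifts, so more moments are resolved. A bounded distribution that shares $2m-1$ moments with a centered Gaussian has variance at most $z_m^{-2}$ times its squared amplitude.

The article is organized as follows. Section 2 defines the models and relates our approach to earlier work. Section 3 states the lower bound, constructs estimators that attain it, and treats sign-consistency, spectral norm loss and the largest admissible dimension. Proofs are in Section 4.

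## 2. Temporal dependence

We first fix notation. Write $X_{kt}$ for coordinate $k$ of $X_t$, and $X^{(k)}=(X_{k1},\ldots,X_{kn})$ for the $k$th series. The entrywise maximum, spectral and Frobenius norms are $\|\cdot\|_{\max}$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Throughout, $C>0$ and $0<\alpha<1$ are fixed, $p\to\infty$ as $n\to\infty$, and

$$
L=\log p,\qquad u=n^{-\alpha}\log p .
$$

The letter $c$ denotes a positive constant, independent of $n$, $p$ and the law of the data, that may change from line to line.

Let $N$ be standard normal. On polynomials define $T_v=\exp(\frac v2\frac{d^2}{dy^2})$ for real $v$. Then $T_vT_{v'}=T_{v+v'}$, and $T_vf(y)=Ef(y+\sqrt vN)$ for $v\ge0$. The Hermite polynomials are $H_j(y;v)=T_{-v}y^j$ and $H_j(y)=H_j(y;1)$, and $z_m$ is the largest zero of $H_m$.

### 2.1. Two long memory models

Consider Gaussian laws with constant mean, constant covariance matrix $\Sigma$ and positive variances. Let $\mathcal B=\mathcal B(C,\alpha)$ consist of those for which

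$$
|\mathrm{Cov}(X_{ks},X_{lt})|\le C|s-t|^{-\alpha}|\sigma_{kl}|,\qquad s\ne t, \tag{1}
$$

holds for all $k,l$. This is the long memory model of Shu and Nan (2014). Let $\mathcal D=\mathcal D(C,\alpha)$ consist of those for which (1) holds whenever $k=l$. This is the Gaussian case of the polynomial-dominated decay model of Shu and Nan (2019). We have $\mathcal B\subset\mathcal D$, and neither model requires stationarity.

### 2.2. The constant and the growth conditions

The Riesz energy of a probability measure $w$ on $[0,1]$ is $\mathcal E(w)=\iint|x-x'|^{-\alpha}w(dx)w(dx')$. It is minimized by the Beta$(\frac{1+\alpha}2,\frac{1+\alpha}2)$ law [Pólya and Szegő (1931)], and the minimum is

$$
\mathcal E_\alpha=\frac{\Gamma(1+\alpha)\,\Gamma(\frac{1-\alpha}2)}{\Gamma(\frac{1+\alpha}2)} .
$$

For a fixed integer $m\ge2$, put

$$
\tau_m=\frac{2C\mathcal E_\alpha}{z_m^2}\cdot\frac{\log p}{n^\alpha}.
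$$

The lower and upper bounds use the following conditions, respectively.

**(L)** $u\to0$ and $nu^{2m}=o(L)$.

**(U)** $u\to0$, $(m-1)\alpha<1$, and $nu^{2m-2}\ge L^{1+c_*}\log n$ for a constant $c_*\in(0,1]$ and all large $n$.

Both conditions hold in each of the following cases.

*Case 1.* $0<\alpha<1/2$, $\log p\asymp\log n$ and $m=\lfloor1/(2\alpha)\rfloor+1$.

*Case 2.* $\log p=n^{\gamma+o(1)}$, where $\gamma\ge0$ and $2\alpha-1<\gamma<\alpha/(2-\alpha)$, the number $\kappa=(1-\gamma)/(2\alpha-2\gamma)$ is not an integer, and $m=\lceil\kappa\rceil$.

In Case 2 we have $1<\kappa<1/\alpha$ and $m-1<\kappa<m$, so the conditions follow by comparing powers of $n$. The same comparison covers Case 1 unless $2(m-1)\alpha=1$. In that event $m\ge3$ and $nu^{2m-2}\ge L^4$, so (U) still holds.

### 2.3. Comparison to existing work

Shu and Nan (2014) require $\log p=o(n^{\alpha/2})$, and Shu and Nan (2019) require $\log p=o(n^\alpha)$. Zhai, Kolar and Wu (2026) obtain a Gaussian approximation for $\|\hat\Sigma-\Sigma\|_{\max}$ for linear processes in the range corresponding to $\alpha>1/2$. These results all concern estimators built on $\hat\Sigma$. We know of no published minimax lower bound over $\mathcal B$ or $\mathcal D$ that depends on $\alpha$.

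Several of our tools come from other problems. Lindsay (1989) used moment matrices to estimate the common variance of a finite normal mixture. Wu and Yang (2020) analyzed that estimator and derived lower bounds from Gauss–Hermite quadrature and moment matching. Kotekal (2024) used cumulants and moment matching to estimate the variance of independent normal observations with bounded means. Recovering a covariance from scale estimates of sums and differences is due to Gnanadesikan and Kettenring (1972).

On the probabilistic side, the thresholds $j\alpha=1$ for Hermite averages of degree $j$ are familiar from Dobrushin and Major (1979) and Taqqu (1979). That large deviations of a Gaussian chaos are produced by shifts goes back to Borell (1978) and Ledoux (1990). Minimal energies appear in the estimation of a long memory mean [Adenstedt (1974)] and in high minima of Gaussian processes [Adler, Moldavskaya and Samorodnitsky (2014)].

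Two steps connect these ideas to the present problem. Lemma 3 reduces every law in $\mathcal D$ to a shifted sample, uniformly and with a sharp bound on the shift. Lemma 6 realizes the least favorable shifts inside $\mathcal B$.

## 3. Main results

### 3.1. The lower bound

Let $\mathcal B_0$ be the set of mean-zero laws in $\mathcal B$ for which $\Sigma=R$ is block diagonal with blocks of size at most two.

**Theorem 1 (Lower bound).** *Suppose (L) holds. For every $\eta\in(0,1)$,*

$$
\inf_{\check R}\ \sup_{P\in\mathcal B_0}P\big[\|\check R-R\|_{\max}\ge(1-\eta)\tau_m\big]\to1,
$$

*where the infimum is over all estimators.*

The positions of the blocks are fixed in the proof. The bound therefore survives knowledge of the mean, the variances and the support of $R$.

### 3.2. Estimators that attain the bound

Let $B=\lceil\log L\rceil$. Split time into the blocks

$$
I_b=\{t:(b-1)/B<t/n\le b/B\},\qquad b=1,\ldots,B, \tag{2}
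$$

and write $\mathrm{ave}_b$ for the average over $t\in I_b$. For $x\in\mathbb R^n$ define

$$
\mathbf M_b(v)=\big(\mathrm{ave}_b\,H_{i+j}(x_t;v)\big)_{0\le i,j\le m-1},
\qquad
V(x)=\max\{v\ge0:\mathbf M_b(v)\succeq0\text{ for all }b\}.
$$

The set on the right is closed and contains $0$. The leading $2\times2$ minors show that it is bounded. Thus $V$ is a blockwise version of Lindsay's variance estimator, and for $m=2$ it is the smallest of the block sample variances.

We estimate $\Sigma$ by $\tilde\Sigma=(\tilde\sigma_{kl})$, where

$$
\tilde\sigma_{kl}=\tfrac14\big\{V(X^{(k)}+X^{(l)})-V(X^{(k)}-X^{(l)})\big\}. \tag{3}
$$

For $R$, let $V^\pm_{kl}=V(\tilde\sigma_{kk}^{-1/2}X^{(k)}\pm\tilde\sigma_{ll}^{-1/2}X^{(l)})$. Define $\tilde R$ by $\tilde\rho_{kk}=1$ and

$$
\tilde\rho_{kl}=\frac{V^+_{kl}-V^-_{kl}}{V^+_{kl}+V^-_{kl}-4\tau_m},\qquad k\ne l,
$$

with the value $0$ whenever the expression is undefined.

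**Theorem 2 (Upper bound).** *Suppose (U) holds and let $\eta>0$. With probability tending to one uniformly over $\mathcal D$,*

$$
\|\tilde\Sigma-\Sigma\|_{\max}\le(1+\eta)\,\tau_m\max_k\sigma_{kk},
\qquad
\|\tilde R-R\|_{\max}\le(1+\eta)\,\tau_m .
$$

Call $\varepsilon_n$ the *minimax entrywise error* over a class of laws if the minimax probability of an entrywise error exceeding $a\varepsilon_n$ tends to one for every $a<1$ and to zero for every $a>1$.

**Corollary 1 (Exact constant).** *Suppose (L) and (U) hold, as in Cases 1 and 2. The minimax entrywise error for $R$ is $\tau_m$ over every class between $\mathcal B_0$ and $\mathcal D$. For $\Sigma$ it is $M_0\tau_m$ over every subclass of $\mathcal D$ that has $\max_k\sigma_{kk}\le M_0$ and contains the laws of $\mathcal B_0$ rescaled to variance $M_0$.*

**Remark 1.** Corollary 1 covers, under either dependence model, the sparse classes $\mathcal U(q,c_0,M_0)$ of Shu and Nan (2014) when $c_0\ge2M_0^q$. It also covers their bandable classes $\tilde{\mathcal U}(M_0,\beta,C_0)$ when $C_0\ge M_0$, and the corresponding classes of correlation matrices. Table 1 lists the first values of $z_m^2$ in Case 1. Since $z_m^2\sim4m$, this factor is asymptotic to $2/\alpha$ as $\alpha\to0$.

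**Table 1.** *The factor $z_m^2$ when $\log p\asymp\log n$*

| $\alpha$ | $(1/4,1/2)$ | $(1/6,1/4]$ | $(1/8,1/6]$ | $(1/10,1/8]$ |
|---|---|---|---|---|
| $m$ | 2 | 3 | 4 | 5 |
| $z_m^2$ | $1$ | $3$ | $3+\sqrt6$ | $5+\sqrt{10}$ |

**Proposition 1 (Sample covariance).** *Suppose $\sqrt n\,u\to\infty$ and let $\eta\in(0,1)$. There are laws in $\mathcal B$ with $\Sigma=\mathbf I$ under which, with probability tending to one,*

$$
\|\hat\Sigma-\Sigma\|_{\max}\ge(1-\eta)\frac{4Cu}{(1-\alpha)(2-\alpha)}\ge(1-\eta)\,z_m^2\,\tau_m .
$$

Condition (U) implies $\sqrt n\,u\to\infty$. Hence $\hat\Sigma$ loses a factor of at least $z_m^2$ in the setting of Corollary 1.

### 3.3. Generalized thresholding

Let $s_\tau$ be a generalized thresholding function in the sense of Rothman, Levina and Zhu (2009). We use only that $s_\tau(y)=0$ for $|y|\le\tau$ and that $|s_\tau(y)-y|\le\tau$. Let $S_\tau$ apply $s_\tau$ to the off-diagonal entries of a matrix. Denote by $\mathcal B[\xi]$ and $\mathcal D[\xi]$ the laws in $\mathcal B$ and $\mathcal D$ whose nonzero correlations all have absolute value at least $\xi$. The *sign pattern* of $R$ records which entries are positive, zero and negative.

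**Theorem 3 (Sparsistency and sign-consistency).** *Let $\eta\in(0,1)$.*

*(a) Suppose (U) holds, $\xi\ge(2+\eta)\tau_m$ and $\tau=(1+\eta/2)\tau_m$. Then $S_\tau(\tilde R)$ has the sign pattern of $R$ with probability tending to one uniformly over $\mathcal D[\xi]$.*

*(b) Suppose (L) holds and $\xi\le(2-\eta)\tau_m$. Then the minimax probability of failing to recover the sign pattern over $\mathcal D[\xi]$ tends to one. The same holds over $\mathcal B[\xi]$ if $\xi\le(1-\eta)\tau_m$.*

Under (L) and (U), the critical signal strength is therefore exactly $2\tau_m$ in the model $\mathcal D$. In the model $\mathcal B$ we locate it only between $\tau_m$ and $2\tau_m$.

The factor $z_m^{-2}$ also governs the spectral norm loss, up to an absolute constant.

**Corollary 2 (Spectral norm).** *Restrict $R$ to have at most $c_0$ nonzero entries in each row, where $c_0\ge2$ is an integer with $c_0=p^{o(1)}$. Let $\eta\in(0,1)$. Under (L), the minimax probability over $\mathcal B$ of a spectral norm error of at least $(1-\eta)\lfloor c_0/2\rfloor\tau_m$ tends to one. Under (U), with $\tau=(1+\eta/2)\tau_m$,*

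$$
\|S_\tau(\tilde R)-R\|_2\le(2+\eta)c_0\tau_m
$$

*with probability tending to one uniformly over $\mathcal D$.*

### 3.4. The largest admissible dimension

By Proposition 1, $\hat\Sigma$ is not uniformly consistent entrywise unless $\log p=o(n^\alpha)$. Other estimators tolerate exactly one more factor of $\log n$.

**Theorem 4 (Critical dimension).** *Let $0<\alpha<1$ and restrict the variances to be at most $M_0$. If $\log p=o(n^\alpha\log n)$, some estimator of $\Sigma$ is consistent in $\|\cdot\|_{\max}$ uniformly over $\mathcal D$. Otherwise no estimator is uniformly consistent, even over the laws in $\mathcal B$ with diagonal $\Sigma$.*

**Remark 2.** All our lower bounds use nonstationary members of the models, and we make no claim about the stationary subclasses. The estimators depend on $\alpha$, and $\tilde R$ also depends on $C$. The relative remainder terms in our proofs vanish very slowly, so the results describe asymptotic limits and not finite-sample gains.

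**Remark 3.** If $\log p=n^{\gamma+o(1)}$ with $\gamma<\alpha$, then (L) holds for every $m>(1-\gamma)/(2\alpha-2\gamma)$. If also $\gamma>2\alpha-1$, then (U) holds for $m=2$. The minimax order is thus $n^{-\alpha}\log p$ throughout this range. We determine the constant only when a single $m$ satisfies both conditions.

## 4. Proofs

We begin with six lemmas. Lemmas 1–4 lead to the upper bound and Lemmas 5–6 to the lower bound. Let $K_{tt}=1$ and $K_{st}=C|s-t|^{-\alpha}$ for $s\ne t$. For $\lambda,h\in\mathbb R^n$ put

$$
Q(\lambda)=\sum_{s,t}K_{st}|\lambda_s||\lambda_t|,
\qquad
\|h\|_{(r)}=\Big(\frac1n\sum_t|h_t|^r\Big)^{1/r}.
$$

**Lemma 1.** *Let $j\ge1$, and let $\mathbf a_1,\ldots,\mathbf a_n$ be Euclidean vectors with $|\langle\mathbf a_s,\mathbf a_t\rangle|\le(K_{st})^j$. Put $h_t=\langle\mathbf a_t,\mathbf e\rangle$, where $|\mathbf e|\le1$. Then*

$$
\|h\|_{(2/(j\alpha))}\le cn^{-j\alpha/2}\ \text{ if }j\alpha<1,
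\qquad
\|h\|_{(2)}\le c\sqrt{(\log n)/n}\ \text{ if }j\alpha\ge1 .
$$

**Proof.** For every $\lambda$ we have $(\sum_t\lambda_th_t)^2\le\sum_{s,t}(K_{st})^j|\lambda_s||\lambda_t|$. If $j\alpha<1$, the right side is at most $c(\sum_t|\lambda_t|^r)^{2/r}$ with $r=2/(2-j\alpha)$. This is the discrete Hardy–Littlewood inequality [Hardy, Littlewood and Pólya (1952), Theorem 381], and the diagonal terms obey the same bound because $r\le2$. If $j\alpha\ge1$, the matrix $((K_{st})^j)$ has row sums at most $c\log n$, so the right side is at most $c(\log n)\sum_t\lambda_t^2$. Both claims follow by duality. $\square$

**Lemma 2.** *The even monic polynomial $\phi(y)=H_m(y)^2/(y^2-z_m^2)$, of degree $2m-2$, is nonpositive on $[-z_m,z_m]$. All coefficients of $T_1\phi$ are nonnegative.*

**Proof.** The first claim is immediate. Write $z=z_m$. The Christoffel–Darboux formula gives

$$
\frac{H_m(y)}{y-z}=\sum_{j<m}\beta_jH_j(y),\qquad \beta_j=\frac{(m-1)!\,H_j(z)}{j!\,H_{m-1}(z)},
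$$

and $\beta_j>0$ by the interlacing of zeros. Replacing $y$ by $-y$ gives $H_m(y)/(y+z)=\sum_{j<m}(-1)^{m-1-j}\beta_jH_j(y)$. Subtracting shows that $H_m(y)/(y^2-z^2)$ has nonnegative Hermite coefficients. So does $\phi$, since $H_iH_j=\sum_kk!\binom ik\binom jkH_{i+j-2k}$. Finally, $T_1H_j=y^j$. $\square$

Let $Z^{(k)}$ be the $k$th series standardized by its true mean and variance.

**Lemma 3.** *Suppose (U) holds. There is a constant $\omega>0$ such that the following holds with probability tending to one uniformly over $\mathcal D$. For any $k,l$ and any $|a|+|a'|\le1$, put*

$$
x=u^{-1/2}(aZ^{(k)}+a'Z^{(l)}),\qquad \sigma^2=u^{-1}(a^2+a'^2+2aa'\rho_{kl}).
$$

*Then there is $y\in\mathbb R^n$ such that*

$$
\Big(\sum_t\lambda_ty_t\Big)^2\le(2+o(1))\,n^\alpha Q(\lambda)\ \text{ for all }\lambda,
\qquad \|y\|_{(2/\alpha)}\le c, \tag{4}
$$

$$
\big|\mathrm{ave}_b\{H_j(x_t;\sigma^2)-y_t^j\}\big|\le cL^{-\omega}\quad\text{for all }b\text{ and all }j\le2m-2. \tag{5}
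$$

*The $o(1)$ term is deterministic and uniform.*

**Proof.** Write $Z^{(k)}_t=\langle\mathbf a_{kt},\mathbf g\rangle$, where $\mathbf g$ is a standard Gaussian vector and $|\langle\mathbf a_{ks},\mathbf a_{kt}\rangle|\le K_{st}$.

*Step 1: the shift.* Let $\Pi_k$ project onto the eigenvectors of $\sum_t\mathbf a_{kt}\mathbf a_{kt}^T$ whose eigenvalues exceed $L^{-c_*/4}n^{1-\alpha}$. The squared eigenvalues of this matrix sum to at most $\|K\|_F^2\le c(n^{2-2\alpha}+n\log n)$. Condition (U) implies $nu^2\ge L^{1+c_*}\log n$, that is, $n^{2\alpha-1}\log n\le L^{1-c_*}$. Hence

$$
\mathrm{rank}\,\Pi_k\le cL^{1-c_*/2}. \tag{6}
$$

By Gaussian concentration, with probability at least $1-e^{-\sqrt L}$,

$$
\max_k|\Pi_k\mathbf g|\le cL^{1/2-c_*/4}+(2L+2\sqrt L)^{1/2}=(1+o(1))\sqrt{2L}.
$$

Put $Y^{(k)}_t=\langle\mathbf a_{kt},\Pi_k\mathbf g\rangle$ and $y=u^{-1/2}(aY^{(k)}+a'Y^{(l)})$. The Cauchy–Schwarz inequality and Lemma 1 give (4) for each $u^{-1/2}Y^{(k)}$. The triangle inequality then gives it for $y$.

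*Step 2: a moment inequality.* For a tensor $\mathbf A$ of order $j\ge1$, define the Wick polynomial $\mathcal W(\mathbf A)$ by linearity from

$$
\mathcal W(\mathbf e_1\otimes\cdots\otimes\mathbf e_j)=\sum_{\pi}\ \prod_{\{i,i'\}\in\pi}(-\langle\mathbf e_i,\mathbf e_{i'}\rangle)\prod_{i\text{ unpaired}}\langle\mathbf e_i,\mathbf g\rangle, \tag{7}
$$

where $\pi$ runs over the partial pairings of $\{1,\ldots,j\}$. In particular, $\mathcal W(\mathbf e^{\otimes j})=H_j(\langle\mathbf e,\mathbf g\rangle;|\mathbf e|^2)$. For a partition $\mathcal J$ of $\{1,\ldots,j\}$, let $\|\mathbf A\|_{\mathcal J}$ be the supremum of $\langle\mathbf A,\bigotimes_{J\in\mathcal J}\mathbf e_J\rangle$ over tensors $\mathbf e_J$ of unit Euclidean norm in the positions $J$. For $\nu\ge2$,

$$
\big(E|\mathcal W(\mathbf A)|^\nu\big)^{1/\nu}\le c\sum_{\mathcal J}\nu^{|\mathcal J|/2}\|\mathbf A\|_{\mathcal J}, \tag{8}
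$$

with $c$ depending only on $j$. This is the inequality of Latała (2006), in the form of Theorem 1.3 of Adamczak and Wolff (2015). To obtain (8) from that theorem, note that $\mathcal W(\mathbf A)$ and its derivatives of order below $j$ have mean zero. Its $j$th derivative is $j!$ times the symmetrization of $\mathbf A$.

*Step 3: the remainder.* Fix $b$, an order $1\le j\le2m-2$ and indices $k_1,\ldots,k_j\in\{k,l\}$. Let

$$
\mathbf A=\frac1n\sum_{t\in I_b}\Big(\bigotimes_i\mathbf a_{k_it}-\bigotimes_i\Pi_{k_i}\mathbf a_{k_it}\Big).
$$

By telescoping, $\mathbf A$ is a sum of $j$ tensors $n^{-1}\sum_{t\in I_b}\bigotimes_i\Pi'_i\mathbf a_{k_it}$. In each of them the $\Pi'_i$ are orthogonal projections, and $\Pi'_i=\mathbf I-\Pi_{k_i}$ for one position $i$.

Pair such a tensor with $\bigotimes_J\mathbf e_J$ and move the projections onto the $\mathbf e_J$. The result is bounded by $n^{-1}\sum_t\prod_J|h^J_t|$, where $h^J$ satisfies Lemma 1 with $|J|$ in place of $j$. The reciprocals of the exponents in that lemma sum to at most $j\alpha/2<1$, so Hölder's inequality applies.

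Multiply the norm of each $h^J$ by $L^{1/2}$. A singleton $J$ then contributes at most $cu^{1/2}$. A part with $|J|\ge2$ contributes at most $cL^{-c_*/2}u^{|J|/2}$. Indeed, its contribution is at most $cL^{(1-|J|)/2}u^{|J|/2}$ if $|J|\alpha<1$. Otherwise it is at most $c(L\log n/n)^{1/2}\le cL^{-c_*/2}u^{m-1}$, by (U).

It remains to gain a power of $L$ when all parts are singletons. The sequence $h$ at the position carrying $\mathbf I-\Pi_{k_i}$ satisfies both

$$
\|h\|_{(2)}\le L^{-c_*/8}n^{-\alpha/2}\quad\text{and}\quad\|h\|_{(2/\alpha)}\le cn^{-\alpha/2}.
$$

Since $2\le2m-2<2/\alpha$, interpolation gives $\|h\|_{(2m-2)}\le cL^{-2\omega}n^{-\alpha/2}$ for some $\omega\in(0,c_*/4]$. We apply Hölder's inequality with exponent $2m-2$ for every factor.

In all cases, $L^{|\mathcal J|/2}\|\mathbf A\|_{\mathcal J}\le cL^{-2\omega}u^{j/2}$. By (8) with $\nu=3L$ and Markov's inequality,

$$
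|\mathcal W(\mathbf A)|\le cL^{-2\omega}u^{j/2} \tag{9}
$$

with probability at least $1-p^{-3}$. There are at most $cp^2B$ such tensors, so (9) holds for all of them with probability tending to one.

*Step 4: removing the pairings.* Expand $|\Pi_k\mathbf a_{kt}|^2$ in an orthonormal basis of the range of $\Pi_k$. Lemma 1, the triangle inequality for $\|\cdot\|_{(1/\alpha)}$ and (6) give

$$
\big\|(|\Pi_k\mathbf a_{kt}|)_t\big\|_{(2/\alpha)}^2\le cL^{-c_*/2}u .
$$

Also $\|Y^{(k)}\|_{(2/\alpha)}\le cu^{1/2}$. Applying Hölder's inequality to each term of (7) that contains a pair, we obtain

$$
\frac1n\sum_t\Big|\mathcal W\Big(\bigotimes_i\Pi_{k_i}\mathbf a_{k_it}\Big)-\prod_iY^{(k_i)}_t\Big|\le cL^{-c_*/2}u^{j/2}. \tag{10}
$$

Now expand $H_j(x_t;\sigma^2)=u^{-j/2}\mathcal W((a\mathbf a_{kt}+a'\mathbf a_{lt})^{\otimes j})$ by multilinearity. Then (5) follows from (9) and (10), because $n/|I_b|\le2B\le cL^\omega$. $\square$

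**Lemma 4.** *Suppose (U) holds and let $\eta>0$. With probability tending to one uniformly over $\mathcal D$, for all $k,l$ and all $(a,a')\ne(0,0)$,*

$$
-\eta\le\frac{V(aX^{(k)}+a'X^{(l)})-(a^2\sigma_{kk}+a'^2\sigma_{ll}+2aa'\sigma_{kl})}{\big(|a|\sigma_{kk}^{1/2}+|a'|\sigma_{ll}^{1/2}\big)^2\,\tau_m}\le1+\eta .
$$

**Proof.** For a polynomial $f$, let $\Lambda_{b,v}(f)=\mathrm{ave}_b(T_{-v}f)(x_t)$. Then $\Lambda_{b,v}(f)=\Lambda_{b,v'}(T_{v'-v}f)$. Moreover, $\mathbf M_b(v)\succeq0$ if and only if $\Lambda_{b,v}(f^2)\ge0$ for all $f$ of degree below $m$. It follows that $V$ is unchanged when a constant is added to the series, and that $V(ax)=a^2V(x)$.

We may therefore take $x,y,\sigma^2$ as in Lemma 3. It suffices to show, for fixed $\eta>0$ and fixed $\delta>2C\mathcal E_\alpha/z_m^2$, that (4) and (5) imply

$$
\sigma^2-\eta\le V(x)\le\sigma^2+\delta+\eta
$$

for all large $n$. The argument is deterministic.

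*Step 1: the left inequality.* Assume $\sigma^2\ge\eta$, since otherwise there is nothing to prove. Let $f$ have degree below $m$ and a coefficient vector of unit length. By (5),

$$
\Lambda_{b,\sigma^2-\eta}(f^2)=\Lambda_{b,\sigma^2}(T_\eta(f^2))\ge\mathrm{ave}_b\,Ef(y_t+\sqrt\eta N)^2-cL^{-\omega}.
$$

Translation by $-y_t$ multiplies the length of a coefficient vector by at most $c(1+|y_t|)^{m-1}$. By equivalence of norms, $Ef(y_t+\sqrt\eta N)^2\ge c(1+|y_t|)^{2-2m}$. By (4), $|y_t|\le c\sqrt B$ for at least half of the times in each block. The average above is thus at least $cB^{1-m}$, which dominates $L^{-\omega}$. Hence $\mathbf M_b(\sigma^2-\eta)\succeq0$ for every $b$.

*Step 2: a block on which the shift is small.* Put $A=z_m\sqrt\delta$, so that $A^2>2C\mathcal E_\alpha$. By truncating and renormalizing the minimizing Beta density, choose a bounded probability density $w$ and $\epsilon\in(0,1)$ with

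$$
2C\mathcal E(w)<(1-\epsilon)^2A^2. \tag{11}
$$

Let $w_b$ be the mass that $w$ gives to the cell $((b-1)/B,b/B]$. Call block $b$ *regular* if $\mathrm{ave}_b|y_t|^{2/\alpha}\le M$. By (4), at most $cB/M$ blocks are not regular. Fix $M$ so large that their total mass is at most $\epsilon$.

Let $S_b=\{t\in I_b:|y_t|>A\}$. We claim that, for any fixed $\vartheta>0$ and large $n$, some regular block has $|S_b|\le\vartheta|I_b|$. Suppose not. Put $\lambda_t=w_b\,\mathrm{sign}(y_t)/|S_b|$ when $b$ is regular and $t\in S_b$, and put $\lambda_t=0$ otherwise. Then

$$
\sum_t\lambda_ty_t\ge(1-\epsilon)A,\qquad|\lambda_t|\le\frac c{\vartheta n}.
$$

The pairs with $|s-t|\le n/\sqrt B$ contribute at most $c\vartheta^{-2}(n^{\alpha-1}+B^{-(1-\alpha)/2})=o(1)$ to $n^\alpha Q(\lambda)$. For any other pair $s\in I_b$, $t\in I_{b'}$, every point of cell $b$ is within $(1+2/\sqrt B)|s-t|/n$ of every point of cell $b'$. These pairs therefore contribute at most $(1+o(1))C\mathcal E(w)$. Now (4) contradicts (11), which proves the claim.

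*Step 3: the right inequality.* Take the block from Step 2 and let $f(y)=\phi(y/\sqrt\delta)$, with $\phi$ from Lemma 2. Then $f\le0$ on $[-A,A]$, and $f(y)\le c|y|^{2m-2}$ elsewhere. By (5) and Hölder's inequality,

$$
\Lambda_{b,\sigma^2}(f)\le cM^{(m-1)\alpha}\vartheta^{1-(m-1)\alpha}+o(1). \tag{12}
$$

Suppose that $\mathbf M_b(v)\succeq0$ for some $v\ge\sigma^2+\delta+\eta$. By Lemma 2, $T_\delta f$ is even with nonnegative coefficients, and its leading coefficient is $\delta^{1-m}$. Hence $T_{v-\sigma^2}f$ is even with nonnegative coefficients, and its constant term is at least $(\eta/\delta)^{m-1}$. The functional $\Lambda_{b,v}$ maps $1$ to $1$, and it maps each even monomial of degree at most $2m-2$ to a diagonal entry of $\mathbf M_b(v)$. Therefore

$$
\Lambda_{b,\sigma^2}(f)=\Lambda_{b,v}(T_{v-\sigma^2}f)\ge(\eta/\delta)^{m-1}.
$$

This contradicts (12) when $\vartheta$ is small and $n$ is large. $\square$

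The next lemma is a bivariate form of a standard moment matching bound; see Wu and Yang (2020).

**Lemma 5.** *Let $U_0,U_1$ be random vectors in $\mathbb R^2$ with equal moments up to total degree $2m-1$, and with $(E|U_i|^j)^{1/j}\le c_1\sqrt j$ for all $j\ge1$. Let $Z\sim\mathcal N(0,\Omega)$ be independent of them, where $\Omega\succeq\mathbf I/c_1$. For $u$ small enough, the densities $f_i$ of $Z+\sqrt u\,U_i$ satisfy $\int\sqrt{f_0f_1}\ge1-cu^{2m}$. The constant and the allowed range of $u$ depend only on $c_1$ and $m$.*

**Proof.** After an affine change of variables, assume $\Omega=\mathbf I$ and $EU_i=0$. The density relative to the law of $Z$ is $r_i(x)=E\exp(\sqrt u\langle U_i,x\rangle-u|U_i|^2/2)$. Jensen's inequality gives $r_i\ge e^{-cu}$. Expanding the exponential gives

$$
E\{r_0(Z)-r_1(Z)\}^2=\sum_{j\ge2m}\frac{u^j}{j!}\big|EU_0^{\otimes j}-EU_1^{\otimes j}\big|^2\le\sum_{j\ge2m}(cu)^j .
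$$

The claim follows from $(\sqrt{r_0}-\sqrt{r_1})^2\le(r_0-r_1)^2/r_0$. $\square$

For two finite measures, write $\|P\wedge P'\|=\int\min(dP,dP')$.

**Lemma 6.** *Suppose (L) holds. Fix $\varrho\in[0,1)$ and $0<\delta<(1+\varrho)C\mathcal E_\alpha/z_m^2$, and let $\rho=\rho_n$ satisfy $\limsup|\rho_n|<1$. Let $R_0$ and $R_1$ be the $2\times2$ correlation matrices with off-diagonal entries $\rho-\delta u$ and $\rho+\delta u$. There is $\omega>0$ such that, for large $n$, there are mixtures $\bar P_i$ of mean-zero bivariate laws in $\mathcal D$ with covariance matrix $R_i$ satisfying*

$$
\|\bar P_0\wedge\bar P_1\|\ge p^{-1+\omega}.
$$

*If $\varrho\le\min(|\rho-\delta u|,|\rho+\delta u|)$, all the laws being mixed belong to $\mathcal B$.*

**Proof.** *Step 1: a discrete energy problem.* For a fixed integer $B_0$, let

$$
G_{bb'}=CB_0^\alpha(1+|b-b'|)^{-\alpha},\qquad1\le b,b'\le B_0 . \tag{13}
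$$

The matrix $G$ is positive definite, being a positive mixture of the matrices $(e^{-x|b-b'|})$ with $x>0$. Let $w$ minimize $w^TGw$ over probability vectors, and let $g$ be the minimum.

View $w$ as a measure on the points $b/B_0$. Then $g\ge C\iint(|x-x'|+\epsilon)^{-\alpha}w(dx)w(dx')$ whenever $B_0\ge1/\epsilon$. Taking weak limits along subsequences and then letting $\epsilon\downarrow0$ shows that $\liminf_{B_0\to\infty}g\ge C\mathcal E_\alpha$. Fix $B_0$ so that

$$
z_m^2\delta<(1+\varrho)g. \tag{14}
$$

The first-order condition for the minimum is $(Gw)_b\ge g$ for all $b$. Thus $\psi=Gw/g$ satisfies $\psi_b\ge1$ and $\psi^TG^{-1}\psi=1/g$.

*Step 2: the Gaussian laws.* Put $e_0=(1,1)^T$, $e_1=(1,-1)^T$ and $\Xi_i=(1-\varrho)\mathbf I+\varrho e_ie_i^T$. Under hypothesis $i$, let $W=(W_1,\ldots,W_{B_0})$ be a centered Gaussian sequence of $2\times3$ matrices. Its three column sequences are independent, each with covariance $G\otimes\Xi_i$. Define blocks by (2) with $B_0$ in place of $B$. For unit vectors $d_1,\ldots,d_n\in\mathbb R^3$, set

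$$
X_t=\varepsilon_t+n^{-\alpha/2}W_bd_t,\qquad t\in I_b, \tag{15}
$$

where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,R_i-n^{-\alpha}G_{11}\Xi_i)$ and independent of $W$. Then $\mathrm{Var}(X_t)=R_i$. For distinct times $s\in I_b$ and $t\in I_{b'}$,

$$
\mathrm{Cov}(X_s,X_t)=n^{-\alpha}G_{bb'}\langle d_s,d_t\rangle\,\Xi_i,\qquad n^{-\alpha}G_{bb'}\le C|s-t|^{-\alpha}.
$$

The matrix $\Xi_i$ has unit diagonal and off-diagonal entry $\pm\varrho$. This proves both membership claims, for every choice of the $d_t$.

The mixtures will draw the $d_t$, $t\in I_b$, independently from a law $\pi_b$ on the sphere. Put

$$
D_i=\delta e_ie_i^T+L^{-1}G_{11}\Xi_i,\qquad \Omega=R_i+\delta u\,e_ie_i^T-u(D_0+D_1).
$$

The matrix $\Omega$ does not depend on $i$, and its eigenvalues are bounded away from zero for large $n$. Also $\mathrm{Var}(\varepsilon_t)=\Omega+uD_{1-i}$. Given $W$ and the $\pi_b$, the observations are therefore independent, and in block $b$ they have the law of

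$$
\mathcal N(0,\Omega)+\sqrt u\,U_b,\qquad U_b=L^{-1/2}W_bd+\mathcal N(0,D_{1-i}),\qquad d\sim\pi_b, \tag{16}
$$

with independent summands.

*Step 3: a rare value of $W$.* By (14), we can choose $\ell>z_m\sqrt\delta$ and $\epsilon>0$ such that

$$
\chi=\frac1g\Big(\frac{\ell^2}{1+\varrho}+\frac{\epsilon^2}{1-\varrho}\Big)<1 .
$$

Let $F_i$ have columns $\ell e_i$, $\epsilon e_{1-i}$ and $0$, and put $W^*_b=\psi_bF_i$. The density of $L^{-1/2}W$ at $W^*$ is a constant multiple of $L^{3B_0}e^{-\chi L}$, because

$$
\tfrac12(\psi^TG^{-1}\psi)\,\mathrm{tr}(F_i^T\Xi_i^{-1}F_i)=\chi .
$$

Fix $\omega>0$ with $\chi<1-2\omega$. For every fixed neighborhood $\mathcal O_i$ of $W^*$ and all large $n$,

$$
P[L^{-1/2}W\in\mathcal O_i]\ge p^{-1+2\omega}. \tag{17}
$$

The matrix $W^*_b$ maps the unit sphere onto a filled ellipse. Since $\psi_b\ge1$, the interior of this ellipse contains the segment $\{ae_i:|a|\le z_m\sqrt\delta\}$.

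*Step 4: a common moment vector.* For a random vector $U$ in $\mathbb R^2$, let $\mathbf m(U)\in\mathbb R^r$ list its moments of total degrees $1,\ldots,2m-1$. Gauss–Hermite quadrature provides a random variable $\zeta$, supported on the zeros of $H_m$, whose first $2m-1$ moments are those of $N$. Let $\Delta$ be uniform on a small disc about the origin and independent of $\zeta$. Then $Y_i=\sqrt\delta\,\zeta e_i+\Delta$ has a density and takes values in each ellipse of hypothesis $i$. The vector

$$
\mathbf m^*=\mathbf m\big(Y_i+\mathcal N(0,\delta e_{1-i}e_{1-i}^T)\big)=\mathbf m\big(\Delta+\mathcal N(0,\delta e_0e_0^T+\delta e_1e_1^T)\big)
$$

is the same for $i=0$ and $i=1$.

Fix $i$ and $b$. As the law of $d$ ranges over all laws on the sphere, the vectors $\mathbf m(W^*_bd+\mathcal N(0,\delta e_{1-i}e_{1-i}^T))$ form a convex set containing $\mathbf m^*$. We claim that $\mathbf m^*$ is an interior point. Otherwise a supporting hyperplane would give a polynomial $f$ that is nonnegative on the ellipse and has $Ef(Y_i)=0$. This polynomial is nonconstant, because Gaussian smoothing preserves the terms of top degree. That is impossible, since $Y_i$ has a density.

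Hence there are $r+1$ fixed laws on the sphere whose moment vectors are the vertices of a simplex with $\mathbf m^*$ in its interior. Let $\pi_b$ be a mixture of these laws, with weights drawn uniformly from the probability simplex, independently over $b$ and independently of $W$. Drawing the $d_t$ from $\pi_b$ and then using (15) defines $\bar P_i$.

*Step 5: the overlap.* Given $W$, the moment vector $\mathbf m_b=\mathbf m(U_b)$ from (16) is an affine function of the random weights. Its values at the vertices of the probability simplex depend continuously on $L^{-1/2}W_b$ and on $D_{1-i}$, and $D_{1-i}\to\delta e_{1-i}e_{1-i}^T$. Choose the $\mathcal O_i$ small enough. Then, for large $n$ and $L^{-1/2}W\in\mathcal O_i$, each $\mathbf m_b$ is uniform on a simplex of bounded volume that contains a fixed ball $\mathbb K$ about $\mathbf m^*$.

Consequently $\mathbf m=(\mathbf m_1,\ldots,\mathbf m_{B_0})$ has conditional density at least $c$ on $\mathbb K^{B_0}$, and $(W,\mathbf m)$ determines the weights. Let $P_{i,W,\mathbf m}$ be the resulting product law (16). By (17), as measures,

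$$
\bar P_i\ge c\,p^{-1+2\omega}\int_{\mathbb K^{B_0}}E\big[P_{i,W,\mathbf m}\,\big|\,L^{-1/2}W\in\mathcal O_i\big]\,d\mathbf m .
$$

Let $L^{-1/2}W\in\mathcal O_0$ and $L^{-1/2}W'\in\mathcal O_1$. Lemma 5, the inequality $\|P\wedge P'\|\ge\frac12(\int\sqrt{dP\,dP'})^2$ and (L) give, uniformly,

$$
\|P_{0,W,\mathbf m}\wedge P_{1,W',\mathbf m}\|\ge\tfrac12(1-cu^{2m})^{2n}=p^{-o(1)}.
$$

The overlap $\|\cdot\wedge\cdot\|$ is monotone, homogeneous and jointly concave. Therefore $\|\bar P_0\wedge\bar P_1\|\ge p^{-1+2\omega-o(1)}$. $\square$

**Proof of Theorem 1.** Define $\delta$ by $\delta u=(1-\eta)\tau_m$. Choose $\varrho\in[0,1)$ with $(1+\varrho)/2>1-\eta$, and put $\rho=(1+\varrho)/2$. Then Lemma 6 applies. Its laws belong to $\mathcal B$ for large $n$, because $\rho>\varrho$.

Take $k_0=\lfloor p/2\rfloor$ independent pairs of series. Give each pair an independent fair label $i\in\{0,1\}$ and draw the pair from $\bar P_i$. Fill any remaining row with independent standard white noise. This defines a prior on $\mathcal B_0$.

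The best rule recovers one label with probability $1-\frac12\|\bar P_0\wedge\bar P_1\|$. The posterior of the labels is a product. Hence any rule recovers all of them with probability at most

$$
\big(1-\tfrac12p^{-1+\omega}\big)^{k_0}\to0. \tag{18}
$$

An estimator with entrywise error below $\delta u$ recovers all the labels by comparing its entries with $\rho$. This proves the theorem. $\square$

**Proof of Theorem 2.** Work on the event of Lemma 4, with the $\eta$ of that lemma tending to zero slowly enough. The errors of the two terms in (3) both lie in

$$
(\sigma_{kk}^{1/2}+\sigma_{ll}^{1/2})^2\,\tau_m\cdot[-o(1),\,1+o(1)].
$$

This gives the bound for $\tilde\Sigma$.

For $\tilde R$, put $a=(\sigma_{kk}/\tilde\sigma_{kk})^{1/2}$ and $a'=(\sigma_{ll}/\tilde\sigma_{ll})^{1/2}$. Since $\tilde\sigma_{kk}=V(X^{(k)})$, both are $1+O(\tau_m)$. Lemma 4 holds simultaneously for all coefficients, so

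$$
V^\pm_{kl}=a^2+a'^2\pm2aa'\rho_{kl}+2\tau_m+\epsilon_\pm,\qquad|\epsilon_\pm|\le(2+o(1))\tau_m .
$$

Let $\rho'=2aa'\rho_{kl}/(a^2+a'^2)$. Then $|\rho'|\le1$ and $\rho'=\rho_{kl}+O(\tau_m^2)$. Moreover,

$$
|\tilde\rho_{kl}-\rho'|=\frac{|(1-\rho')\epsilon_+-(1+\rho')\epsilon_-|}{2(a^2+a'^2)+\epsilon_++\epsilon_-}\le(1+o(1))\tau_m . \qquad\square
$$

**Proof of Corollary 1.** Combine Theorems 1 and 2. For $\Sigma$, multiply the data in Theorem 1 by $M_0^{1/2}$. $\square$

**Proof of Proposition 1.** Use $B_0$ blocks and the matrix $G$ of (13). Let the $p$ series be independent copies of

$$
x_t=(1-n^{-\alpha}G_{11})^{1/2}\varepsilon_t+h_t,\qquad h_t=(-1)^tn^{-\alpha/2}W_b,\qquad t\in I_b,
$$

where $\varepsilon$ is standard white noise and $W\sim\mathcal N(0,G)$ is independent of it. As in Step 2 of Lemma 6, this law lies in $\mathcal B$ and has $\Sigma=\mathbf I$.

The average $\bar W$ has variance $\bar G=B_0^{-2}\sum_{b,b'}G_{bb'}$. Select the series with the largest $|\bar W|$. The selection is independent of the white noise, and for the selected series

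$$
\|h\|_{(2)}^2\ge(1+o(1))n^{-\alpha}\bar W^2=(2+o_P(1))\bar Gu .
$$

The signs alternate, so the sample mean of $h$ is $o(\|h\|_{(2)})$. Since $u\gg n^{-1/2}+n^{-\alpha}$, the sample variance of this series is $1+(1+o_P(1))\|h\|_{(2)}^2$.

As $B_0\to\infty$, the ratio $\bar G/C$ tends to the energy of the uniform law, which is $2/\{(1-\alpha)(2-\alpha)\}\ge\mathcal E_\alpha$. Choosing $B_0$ large proves both inequalities. $\square$

**Proof of Theorem 3.** (a) By Theorem 2 we may assume $\|\tilde R-R\|_{\max}\le(1+\eta/4)\tau_m$. A zero entry then has $|\tilde\rho_{kl}|\le\tau$. A nonzero off-diagonal entry has $|\tilde\rho_{kl}|>\tau$ and the correct sign, which $s_\tau$ preserves.

(b) Apply Lemma 6 with $\rho=\delta u$, so that the two correlations are $0$ and $2\delta u$. For $\mathcal D[\xi]$, take $2\delta u=(2-\eta)\tau_m$ and $\varrho\in(1-\eta,1)$. For $\mathcal B[\xi]$, take $2\delta u=(1-\eta)\tau_m$ and $\varrho=0$. The sign pattern determines all the labels in the proof of Theorem 1, so (18) applies. $\square$

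**Proof of Corollary 2.** On the event used for Theorem 3(a), zero entries are estimated by zero. Every other entry has error at most $(2+\eta)\tau_m$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, which gives the upper bound.

For the lower bound, let $j=\lfloor c_0/2\rfloor$. In the proof of Theorem 1, use $k_0=\lfloor p/(2j)\rfloor=p^{1-o(1)}$ pairs and repeat each of their series $j$ times. Condition (1) is preserved, and (18) still holds. Each pair now yields a $j\times j$ submatrix of $R$ whose entries all equal $\rho-\delta u$ or all equal $\rho+\delta u$. Averaging an estimator $\check R$ over this submatrix estimates the common value with error at most $\|\check R-R\|_2/j$. A spectral norm error below $j\delta u$ would therefore reveal every label. $\square$

**Proof of Theorem 4.** *Sufficiency.* Assume $M_0=1$. We use the classical mean range estimator of scale [Tippett (1925)]. Let $\ell=\lfloor n^{1-\alpha}\rfloor$. Take $B_1=\lfloor n/(2\ell)\rfloor\asymp n^\alpha$ blocks of $\ell$ consecutive times, separated by gaps of length $\ell$. Let $\mathrm{MR}(x)$ be the average over these blocks of $\max_tx_t-\min_tx_t$. Use (3) with $V(x)$ replaced by $\mathrm{MR}(x)^2/(8\log\ell)$.

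Let $x=X^{(k)}\pm X^{(l)}$, with variance $\sigma^2\le4$. For each $s$, Lemma 1 gives $\sum_t|\mathrm{Cov}(x_s,x_t)|^{2/\alpha}\le c$. So, for fixed $\eta>0$, greedy selection finds in each block at least $c\ell$ times whose pairwise covariances are at most $\eta$. The Sudakov–Fernique inequality and the usual bound for a Gaussian maximum yield

$$
(1-o(1))(\sigma^2-\eta)_+^{1/2}\le\frac{E\,\mathrm{MR}(x)}{\sqrt{8\log\ell}}\le\sigma .
$$

Next, $\mathrm{MR}(x)$ is a maximum of linear forms $\sum_t(\lambda^+_t-\lambda^-_t)x_t$, where each of $\lambda^\pm$ puts mass $1/B_1$ on one time in every block. The gaps imply

$$
Q(\lambda^\pm)\le c\{B_1^{-1}+(B_1\ell)^{-\alpha}\}\le cn^{-\alpha}.
$$

Each form thus has variance at most $cn^{-\alpha}$. By Gaussian concentration,

$$
P\big[|\mathrm{MR}(x)-E\,\mathrm{MR}(x)|>\eta\sqrt{\log\ell}\big]\le2\exp(-c\eta^2n^\alpha\log n).
$$

A union bound over the at most $2p^2$ series $x$ proves uniform consistency.

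*Necessity.* Pass to a subsequence on which $\log p\ge c_1n^\alpha\log n$ for a constant $c_1>0$. Put $\epsilon=Cn^{-\alpha}$ and

$$
x_t=\sqrt{1-\epsilon}\,\varepsilon_t+\sqrt\epsilon\,\langle d_t,W\rangle,
$$

where $\varepsilon$ is standard white noise, $W\sim\mathcal N(0,\mathbf I_2)$ is independent of it, and the $d_t$ are unit vectors in $\mathbb R^2$. For fixed $d_t$, this series has variance one and satisfies (1).

Form a mixture $\bar P_0$ by taking the first coordinate of $d_t$ to be $N_t/\sqrt{4\log n}$, clipped to $[-1,1]$, and the second coordinate nonnegative. Here the $N_t$ are i.i.d. standard normal. The probability that any clipping occurs is at most $2/n$.

For a small fixed $\delta>0$, the event that $W$ lies within $1/n$ of $(\sqrt{4\delta(\log n)/\epsilon},\,0)$ has probability at least

$$
cn^{-2}\exp(-3\delta n^\alpha(\log n)/C)\ge p^{-1/2}.
$$

On this event, and in the absence of clipping, $\sqrt\epsilon\langle d_t,W\rangle=\sqrt\delta N_t+O(1/n)$ uniformly in $t$. The conditional law of $x$ is therefore within $o(1)$ in total variation of the law $P_1$ of white noise with variance $1-\epsilon+\delta$. Hence $\|\bar P_0\wedge P_1\|\ge\frac12p^{-1/2}$ for large $n$.

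Draw $p$ independent series from $\bar P_0$ or $P_1$ according to fair labels. As in (18), every estimator misses some variance by at least $\delta/3$ with probability tending to one. Multiplying the data by $\{M_0/(1+\delta)\}^{1/2}$ meets the variance bound and completes the proof. $\square$
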